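\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\begin{document}

\title{A direct proof of the root $n$ rate of adaptive cutoff values for generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amiguet, Marazzi, Valdora and Yohai reject an observation when its randomized quantile residual falls outside two adaptive cutoff values. Their theorem states that, under the model, these values approach $0$ and $1$ at rate $n^{-1/2}$. A short and self-contained proof is given. The inequality that defines a cutoff holds as long as a certain martingale stays positive, so it is enough to bound one mean and one variance. No limit theorem and no uniform approximation of an empirical distribution are used. The proof also gives a finite sample bound and allows unbounded covariates. The smoothness hypothesis is a weaker form of the Lipschitz bound used in the original proof. We verify it for negative binomial and Beta regression, and show by an example that the original wording of the hypothesis, taken literally, is not sufficient.
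\end{abstract}

\section{Introduction}

A common way to combine robustness and efficiency is to fit a robust initial model, discard the observations with extreme residuals, and fit again. Fixed cutoff values discard a positive fraction of good data however large the sample is. Gervini and Yohai (2002) avoided this loss in linear regression by letting the tails of the empirical residual distribution determine the cutoff. Marazzi and Yohai (2004) developed a related rule for asymmetric errors.

Amiguet, Marazzi, Valdora and Yohai (2017), called AMVY below, carried this approach to generalized linear models with a dispersion parameter, using the randomized quantile residuals (RQR) of Dunn and Smyth (1996). Their Theorem 1 gives the rate $n^{-1/2}$ for the two cutoffs. Its proof, the only earlier one we know, has four parts. The fitted residuals are compared with the true ones. The Kolmogorov--Smirnov bound for the uniform empirical process is invoked. This bound is converted into an upper and a lower band for the empirical distribution of the fitted residuals. The bands are then solved for a random admissible cutoff. (Our comparisons refer to the arXiv text; we have not examined the journal version, Marazzi et al., 2019.)

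In this paper, we keep the first part and replace the other three by the mean and the variance of one martingale. The martingale comes from a classical fact: a uniform empirical distribution function, divided by its argument, is a martingale in reversed time (Shorack and Wellner, 1986). Storey et al. (2004) used this fact to study data dependent thresholds in multiple testing, and Reeve (2024) used an exponential version to prove the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. Removing an estimated parameter by monotone bounds on indicators is also a standard device (e.g., Koul, 2002). Our observation is that a single martingale can account at once for the truncated distribution, its random normalization, and the estimation error.

Section \ref{model} sets out the model and the smoothness assumption. Section \ref{cutoffs} recalls the cutoffs and states the theorem, and Section \ref{discussion} compares the two proofs. The whole proof is in Appendix \ref{proofT}. The other two appendices concern only the scope of the assumption.

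\section{The model\label{model}}

Consider a family $F_{\mu,\alpha}$ of discrete or continuous distribution functions with mean $\mu$, dispersion parameter $\alpha$, and probability or density function $f_{\mu,\alpha}$. The data $(\x_1,y_1),\dots,(\x_n,y_n)$ are independent copies of $(\X,Y)$, where the first component of $\X$ equals one. For a strictly increasing link $h$ and $\theta=(\beta,\alpha)$, put
\[
F_\theta(y\mid\x)=F_{h(\x^{\mathrm T}\beta),\alpha}(y).
\]
The distribution of $Y$ given $\X=\x$ is $F_{\theta_0}(\cdot\mid\x)$. The two examples of AMVY are the negative binomial (NB) family, with variance $\mu+\alpha\mu^2$, and the Beta family, with shape parameters $\mu/\alpha$ and $(1-\mu)/\alpha$.

Let $\tilde\theta$ be an initial estimator, which may depend on the data in any way. We keep the labels of AMVY for their two hypotheses.\smallskip

\noindent\textsl{Assumption B}: $n^{1/2}\|\tilde\theta-\theta_0\|=O_p(1)$.\smallskip

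\noindent\textsl{Assumption C}: $\partial f_{\mu,\alpha}(y)/\partial\mu$ and $\partial f_{\mu,\alpha}(y)/\partial\alpha$ are bounded.\smallskip

AMVY use C once, to assert that replacing $\theta_0$ by $\tilde\theta$ moves each RQR by at most a constant times $\|\tilde\theta-\theta_0\|$. This is a Lipschitz property of the distribution function, and it does not follow from the literal wording of C (Proposition \ref{counter} below). We therefore state it explicitly. We also weaken it, by making it local and letting the constant depend on $\x$.\smallskip

\noindent\textsl{Assumption C$'$}: There are $\varepsilon_0>0$ and a function $L\geq0$ with $\ell=E\,L(\X)<\infty$ such that
\[
|F_\theta(y\mid\x)-F_{\theta_0}(y\mid\x)|\leq L(\x)\,\|\theta-\theta_0\|
\]
for all $y$, all $\x$ in the range of $\X$, and $\|\theta-\theta_0\|\leq\varepsilon_0$.\smallskip

The argument of AMVY corresponds to a constant $L$. The following result, proved in Appendix \ref{proofP1}, shows that C$'$ covers both of their examples.

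\begin{proposition}\label{examples}
Let $\alpha_0>0$ and $E\|\X\|<\infty$. Then C$'$ holds for NB regression with $h(\eta)=e^\eta$ and for Beta regression with $h(\eta)=e^\eta/(1+e^\eta)$.
\end{proposition}

\section{Adaptive cutoff values\label{cutoffs}}

\subsection{Residuals and cutoffs}

Let $u_1,\dots,u_n$ be independent $U[0,1]$ variables, independent of the data. The discrete and the continuous RQRs are both given by
\[
r_i(\theta)=(1-u_i)F_\theta(y_i\mid\x_i)+u_iF_\theta(y_i-\mid\x_i),
\]
where the minus sign denotes a left limit. We write $z_i=r_i(\tilde\theta)$ for the fitted residuals and $v_i=r_i(\theta_0)$ for the true ones.

The pairs $(\x_i,v_i)$ are i.i.d., and $v_i$ is $U[0,1]$ given $\x_i$. For a continuous response this is the probability integral transformation. For a discrete one, $y_i$ selects a jump interval of $F_{\theta_0}(\cdot\mid\x_i)$ with probability equal to its length, and $u_i$ selects a uniform point in it. Since the bound in C$'$ passes to left limits and convex combinations,
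\begin{equation}\label{close}
|z_i-v_i|\leq\varepsilon L(\x_i)\quad\text{whenever}\quad\|\tilde\theta-\theta_0\|\leq\varepsilon\leq\varepsilon_0 .
\end{equation}
This is the only consequence of C$'$ that we use.

Let $F_n$ be the empirical distribution function of the $z_i$, and fix $\zeta_1,\zeta_2\in(0,1)$, for instance $0.05$ and $0.95$. The cutoffs of AMVY describe the mildest truncations that make the tails of $F_n$ no heavier than uniform tails:
\begin{align*}
\tilde a&=\inf\left\{a\in[0,1]:\ \frac{F_n(z)-F_n(a)}{1-F_n(a)}\leq z\ \text{ for } a\leq z\leq\zeta_1\right\},\\
\tilde b&=\sup\left\{t\in[0,1]:\ \frac{F_n(z)}{F_n(t)}\geq z\ \text{ for }\zeta_2\leq z\leq t\right\}.
\end{align*}
The convention adopted for a zero denominator plays no role below.

\subsection{Rate of convergence}

Put $\zeta=\min(\zeta_2,1-\zeta_1)$. The main result is proved in Appendix \ref{proofT}.

\begin{theorem}\label{main}
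Under B and C$'$,
\[
n^{1/2}\tilde a=O_p(1),\qquad n^{1/2}(\tilde b-1)=O_p(1).
\]
More precisely, assume C$'$, let $0<\varepsilon\leq\varepsilon_0$, and suppose that $t=1-(2\ell+1)\varepsilon/\zeta$ is at least $\zeta$. Then, for every $n$,
\begin{equation}\label{bound}
\max\{P(\tilde a>1-t),\,P(\tilde b<t)\}\leq P(\|\tilde\theta-\theta_0\|>\varepsilon)+\frac{1}{n\varepsilon^2}.
\end{equation}
\end{theorem}

The next result, proved in Appendix \ref{proofP2}, explains why the theorem is not stated with the wording of C.

\begin{proposition}\label{counter}
There are a continuous model, with an intercept only and the identity link, and a sequence $\tilde\theta$ such that B and C hold but $n^{1/2}(1-\tilde b)\to\infty$ in probability.
\end{proposition}

\noindent\textbf{Remark 1}. Suppose that the bounded derivatives in C are those of $F_{\mu,\alpha}$. By the mean value theorem, C$'$ then holds if $h$ is Lipschitz and $E\|\X\|<\infty$, or if $h$ is locally Lipschitz and $\X$ is bounded. The same is true of C as worded when the response is continuous on a fixed bounded interval or takes values in a fixed finite set, as one sees by integrating or summing over $y$.\medskip

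\noindent\textbf{Remark 2}. A nonconstant $L$ is needed for the NB model simulated by AMVY, which has independent normal covariates and a last coefficient equal to zero. Changing that coefficient by $1/x_p$, where $x_p$ is the last covariate, multiplies the mean by $e$. With the other covariates fixed, this moves the distribution function by the same amount however large $x_p$ is. Proposition \ref{examples} and Theorem \ref{main} apply to this model.

\section{Discussion\label{discussion}}

The earlier proof approximates $F_n$ from both sides on the whole unit interval and then deduces where the cutoff lies. Its probabilistic content is in the quoted Kolmogorov--Smirnov bound. The present proof tests one nonrandom value $t$. The test is the inequality $F_n(z)/z-F_n(t)\geq0$, whose left side already has the form of a reversed martingale. The empirical process bound, the two bands and their inversion are therefore not needed. The only general tool left is Kolmogorov's maximal inequality, whose two-line proof is included. Discrete and continuous responses are treated together, and the explicit bound and the unbounded covariates require no additional step.

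The theorem concerns the cutoffs only. The full efficiency of the conditional maximum likelihood estimator, which AMVY state as a conjecture, is not addressed here.

\bigskip
\noindent{\LARGE Appendices}
\appendix

\section{Proof of Theorem \ref{main}\label{proofT}}

We use Kolmogorov's inequality in the following form: a square integrable martingale $M_1,\dots,M_k$ with mean $m>0$ satisfies
\begin{equation}\label{kolm}
P(\min_jM_j\leq0)\leq\operatorname{Var}(M_k)/m^2 .
\end{equation}
(If $A_j$ is the event that $j$ is the first index with $M_j\leq0$, conditional Jensen gives $m^2P(A_j)\leq E[(M_j-m)^2I(A_j)]\leq E[(M_k-m)^2I(A_j)]$. Sum over $j$.)

Put $\delta_i=\varepsilon L(\x_i)/\zeta$ and
\[
S(z)=\frac1n\sum_{i=1}^n\left[\frac{I(v_i<(1-\delta_i)z)}{z}-I(v_i\leq t+\delta_i)\right],\qquad\zeta\leq z\leq t .
\]

\noindent\textit{Positivity of $S$ is enough.} Suppose that $\|\tilde\theta-\theta_0\|\leq\varepsilon$ and that $S>0$ on $[\zeta,t]$. By (\ref{close}), $|z_i-v_i|\leq\zeta\delta_i$. Hence $v_i<(1-\delta_i)z$ implies $z_i<z$, and $z_i\leq t$ implies $v_i\leq t+\delta_i$. Thus $S>0$ gives
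\begin{equation}\label{count}
\#\{i:z_i<z\}>z\,\#\{i:z_i\leq t\},\qquad\zeta\leq z\leq t .
\end{equation}
Therefore $F_n(t)>0$ and $\tilde b\geq t$.\medskip

\noindent\textit{$S$ is positive with high probability.} Reveal all the covariates, let $z$ decrease from $t$ to $\zeta$, and reveal $v_i$ as soon as $v_i\geq(1-\delta_i)z$. A hidden $v_i$ is smaller than $t$, so the second indicators in $S$ are known from the start. Given what has been revealed at $z$, a hidden $v_i$ is uniform on $(0,(1-\delta_i)z)$, so it is still hidden at $z'<z$ with probability $z'/z$. Hence $S$ is a martingale as $z$ decreases. Its last value $S(\zeta)$ is an average of i.i.d.\ terms bounded in absolute value by $1/\zeta$, and
\[
E\,S(\zeta)\geq(1-E\delta_1)-(t+E\delta_1)=\frac{\varepsilon}{\zeta},\qquad
\operatorname{Var}S(\zeta)\leq\frac1{n\zeta^2}.
\]
Apply (\ref{kolm}) on finite sets that contain $\zeta$ and increase to a dense subset of $[\zeta,t]$. Each indicator is constant just to the left of any $z$, so $S$ is left continuous. Using (\ref{kolm}) for $S-\gamma$ and letting $\gamma\downarrow0$, we obtain
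\[
P\Big(\inf_{\zeta\leq z\leq t}S(z)\leq0\Big)\leq\frac1{n\varepsilon^2}.
\]
This proves (\ref{bound}) for $\tilde b$.\medskip

The same argument applies to $1-z_i$ and $1-v_i$. With $a=1-t$, inequality (\ref{count}) then gives $1-F_n(w)>(1-w)(1-F_n(a))$ for $a\leq w\leq1-\zeta$, so that $F_n(a)<1$ and $\tilde a\leq a$. This proves (\ref{bound}) for $\tilde a$.

Finally, take $\varepsilon=Kn^{-1/2}$, which is allowed for all large $n$. By B, the upper limit in $n$ of the right side of (\ref{bound}) tends to zero as $K\to\infty$. \hfill$\square$

\section{Proof of Proposition \ref{examples}\label{proofP1}}

Put $k=1/\alpha$ and $\eta=\x^{\mathrm T}\beta$. It suffices to bound the derivatives of $F_{h(\eta),1/k}(y)$ in $\eta$ and $k$, uniformly in $y$, in $\eta$, and in $k$ near $1/\alpha_0$. Since $\|\x\|\geq1$, C$'$ then holds with $L(\x)$ a multiple of $\|\x\|$.

Let $g_s$ be a smoothly parametrized regular exponential family with Fisher information $J(s)$, and let $0\leq\phi\leq1$. Differentiation under the integral and the Cauchy--Schwarz inequality give
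\begin{equation}\label{fisher}
\left|\frac{\partial}{\partial s}\int\phi\,g_s\right|\leq J(s)^{1/2}.
\end{equation}
Write $\psi_1(q)=(\log\Gamma)''(q)=\sum_{j\geq0}(q+j)^{-2}$, and note that $\psi_1(q)\leq q^{-2}+q^{-1}$.

In the NB case, $F_{h(\eta),1/k}(y)=E\,\phi(\Lambda)$, where $\phi(\lambda)$ is the Poisson($\lambda$) distribution function at $y$ and $\Lambda$ is gamma with shape $k$ and mean $e^\eta$. This gamma family has information $k$ for $\eta$ and $\psi_1(k)-1/k$ for $k$. Both are continuous in $k$ and free of $\eta$, so (\ref{fisher}) gives the required bounds.

In the Beta case, the shape parameters are $q_1=k/(1+e^{-\eta})$ and $q_2=k/(1+e^{\eta})$. The information for $\log q_j$ is
\[
q_j^2\,[\psi_1(q_j)-\psi_1(q_1+q_2)]\leq1+q_j\leq1+k .
\]
Since $|\partial\log q_j/\partial\eta|\leq1$ and $\partial\log q_j/\partial k=1/k$, the bounds follow from (\ref{fisher}) and the chain rule. \hfill$\square$

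\section{Proof of Proposition \ref{counter}\label{proofP2}}

Let $T$ be the Student distribution function with three degrees of freedom, so that $T'(y)$ is proportional to $(1+y^2/3)^{-2}$. Let $\Psi$ be a smooth odd function that vanishes outside $[-2,2]$, is nonnegative on $[0,2]$, and has $\Psi(1)>0$. For $0<\alpha<2$, put
\[
f_{\mu,\alpha}(y)=T'(y-\mu)+(1-\alpha)\Psi'(r),\qquad r=s(y-\mu),\quad s=|\alpha-1|^{1/4}.
\]
Where $|r|\leq2$, the first term is at least a constant times $s^4=|1-\alpha|$. Thus $f_{\mu,\alpha}>0$ once $\Psi$ is multiplied by a small constant. The second term is symmetric about $\mu$ and has integral zero. We therefore have a location family of densities with mean $\mu$, which is stochastically increasing in $\mu$, as AMVY require. Its variance, $3+2\operatorname{sign}(\alpha-1)\,s\int r\Psi(r)\,dr$, increases with $\alpha$. The derivatives
\[
\frac{\partial f}{\partial\mu}=-T''(y-\mu)-(1-\alpha)s\Psi''(r),\qquad
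\frac{\partial f}{\partial\alpha}=-\Psi'(r)-\frac r4\Psi''(r)
\]
exist also at $\alpha=1$ and are bounded, so C holds.

Take $\theta_0=(0,1)$ and $\tilde\theta=(0,1-n^{-1/2})$ for $n\geq2$, so that B holds. Then $s=n^{-1/8}$ and $z_i=G(y_i)$, where $G(y)=T(y)+s^3\Psi(sy)$ is strictly increasing and equals $T(y)$ for $y\geq2/s$. Put $z^*=G(1/s)$ and $t^*=1-n^{-2/5}$. Since $1-T(2/s)$ is of exact order $n^{-3/8}$, we have $\zeta_2<z^*<T(2/s)<t^*$ for large $n$. Consequently,
\[
P(z_i\leq t^*)=t^*,\qquad P(z_i\leq z^*)=T(1/s)=z^*-\Psi(1)n^{-3/8}.
\]
The $z_i$ are i.i.d., and Chebyshev's inequality gives
\[
F_n(z^*)-z^*F_n(t^*)=-\Psi(1)n^{-3/8}+z^*n^{-2/5}+O_p(n^{-1/2}).
\]
With probability tending to one, this is negative. In that event $F_n(z^*)/F_n(t)<z^*$ for every $t\geq t^*$. Hence $\tilde b\leq t^*$ and $n^{1/2}(1-\tilde b)\geq n^{1/10}$. \hfill$\square$

\bigskip
\noindent{\large References}\medskip

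\noindent Amiguet M., Marazzi A., Valdora M. and Yohai V.J. (2017). Robust estimators for generalized linear models with a dispersion parameter. arXiv:1703.09626.\smallskip

\noindent Dunn P.K. and Smyth G.K. (1996). Randomized quantile residuals. Journal of Computational and Graphical Statistics, 5(3), 236--244.\smallskip

\noindent Gervini D. and Yohai V.J. (2002). A class of robust and fully efficient regression estimators. Annals of Statistics, 30(2), 583--616.\smallskip

\noindent Koul H.L. (2002). Weighted Empirical Processes in Dynamic Nonlinear Models. Second edition. Springer, New York.\smallskip

\noindent Marazzi A., Valdora M., Yohai V.J. and Amiguet M. (2019). A robust conditional maximum likelihood estimator for generalized linear models with a dispersion parameter. Test, 28, 223--241.\smallskip

\noindent Marazzi A. and Yohai V.J. (2004). Adaptively truncated maximum likelihood regression with asymmetric errors. Journal of Statistical Planning and Inference, 122, 271--291.\smallskip

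\noindent Reeve H.W.J. (2024). A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651.\smallskip

\noindent Shorack G.R. and Wellner J.A. (1986). Empirical Processes with Applications to Statistics. Wiley, New York.\smallskip

\noindent Storey J.D., Taylor J.E. and Siegmund D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. Journal of the Royal Statistical Society, Series B, 66(1), 187--205.

\end{document}
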